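# ONLINE CONTINUAL LEARNING UNDER REAL CONCEPT DRIFT: A SHORT PROOF AND A CORRECTION OF THE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner facing concept drift must combine a memory buffer with new data whose true model has moved. The manuscript *Online Continual Learning under Real Concept Drift: A Statistical Perspective* does this with a penalty of strength $\lambda$. Its main theorem bounds the average error by a statistical term plus $\min\{\delta,\lambda\}$, where $\delta$ measures the drift. We show that this statement is false once $\delta/\lambda$ is large, even for linear regression, so it cannot be proved as printed. We then give a short proof that it holds throughout the range $\delta\lesssim\lambda$, under weaker hypotheses and for the worst task as well as the average. The same argument gives the theorem's data-pooling assertion, and it shows that the rate $\min\{\delta,\lambda\}$ is correct for the current-task estimate at every drift level. The proof rests on one convexity lemma and a comparison of the objective with its value at a single point. Its only concentration tool is the scalar Bernstein inequality.

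## 1 INTRODUCTION

In continual learning (CL), tasks arrive one after another and only a few past observations can be stored. Under real concept drift, the stored and the new observations follow different models. Merging them then reduces variance but introduces bias. The manuscript [OCL] handles this trade-off by fitting one parameter to the buffer and one to the current task, and shrinking both toward a shared vector.

The analysis in [OCL] imports three results of Duan and Wang (2023): uniform concentration of empirical Hessians, a description of infimal convolutions near their minimizers, and a bound for individual tasks. It also uses a tail bound for sub-Gaussian vectors (Hsu et al., 2012) and compares the buffer gradient with the gradient of the full history. We show that the error bound, in the range where it is valid, needs none of these.

**Problem formulation**  There are $T\ge2$ tasks. Task $t$ supplies observations $z_t^1,\dots,z_t^n\sim\mathcal D_t$, and all observations are independent. Its population and empirical losses on $\mathbb R^p$ are
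$$\mathcal L_t(\omega)=\mathbb E\,\ell_t(\omega,z_t),\qquad L_t(\omega)=\frac1n\sum_{i=1}^n\ell_t(\omega,z_t^i).$$
The true parameter $\omega_t^*$ satisfies $\nabla\mathcal L_t(\omega_t^*)=\mathbb E\nabla\ell_t(\omega_t^*,z_t)=0$. A buffer of capacity $M$ holds $m=\min\{M,n(T-1)\}$ distinct observations from the first $T-1$ tasks. Their indices are chosen independently of the data, as in reservoir sampling, and $L_{\rm past}$ denotes their average loss.

Our contributions are as follows.

- We disprove Theorem 1 of [OCL] as printed. For any choice of its constants, it fails in a linear model whenever $\delta/\lambda$ exceeds a constant (Example 5.1).
- We prove it on the range $\delta\le\kappa\lambda$, for every fixed $\kappa$ (Corollary 1). The bound needs no Lipschitz condition on the Hessian and no logarithmic factors in the sample size.
- We give two repairs outside that range (Theorem 1). The shared estimate obeys the bound with $\delta$ in place of $\min\{\delta,\lambda\}$ whenever $\delta$ is below a constant. The current-task estimate obeys it with $\min\{\delta,\lambda\}$ for every $\delta$.

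**Notations**  We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(w,s)$ for the closed ball, and $\mathrm{vol}$ for Lebesgue measure. For $a\in\{1,2\}$, let $\|X\|_{\psi_a}=\sup_{k\ge1}k^{-1/a}(\mathbb E|X|^k)^{1/k}$. For a random vector, we take the supremum over projections on unit vectors. Given a confidence parameter $\alpha\ge0$ and the noise level $\sigma$ of Assumption 3, put
$$q=p+\alpha,\qquad r=\sigma\sqrt{\frac{q}{n+m}},\qquad \bar r=\sigma\sqrt{\frac{q}{\min\{n,m\}}}.$$

## 2 RELATED WORK

The argument draws on two lines of research.

**Adaptive multi-task learning**  The estimator of [OCL] is a two-block instance of the method of Duan and Wang (2023), which is the closest earlier work. They obtain rates of the form $\min\{\delta,\lambda\}$ by showing that similar tasks are pooled exactly, while each task's estimate always stays within $O(\lambda)$ of its own target. We borrow this dichotomy for Theorem 1(c), and Theorem 1(b) is a version of their pooling result. Our bound for the shared estimate uses neither. Kim (2026) relaxes the eigenvalue conditions through a matrix-weighted penalty, and Tian et al. (2026) study the fundamental limits of contaminated multi-task learning. We know of no other proof of the theorem of [OCL].

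**Theory of convex M-estimation**  Mei et al. (2018) control empirical Hessians uniformly by a covering argument. This handles nonconvex losses, at the price of a Lipschitz condition and logarithmic factors. For convex functions, pointwise convergence already implies locally uniform convergence (Rockafellar, 1970, Theorem 10.8). Andersen and Gill (1982), Pollard (1991), Hjort and Pollard (1993) and Brunel (2025) use this principle in asymptotic statistics.

Our Lemma 1 is a finite-sample version of that principle, and its extension along rays is the argument of Hjort and Pollard (1993, Lemma 2). In place of a net, we bound the volume of the set where concentration fails, using Fubini's theorem and Markov's inequality. That device is also standard; see, for example, Reeve et al. (2021).

## 3 METHODOLOGY

The theorem of [OCL] concerns $(0,\delta)$-related tasks, which means the following.

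**Assumption 1.** *There is $\omega_0\in\mathbb R^p$ with $\|\omega_t^*-\omega_0\|\le\delta$ for all $t$.*

Throughout, $j$ ranges over the two blocks $\{{\rm past},T\}$. Their sizes are $N_{\rm past}=m$ and $N_T=n$, and their weights are $a_j=N_j/(n+m)$. For $\lambda>0$, the estimator $(\hat\omega_{\rm past},\hat\omega_T,\hat\theta_T)$ is any minimizer of
$$\Phi(\omega_{\rm past},\omega_T,\theta)=\sum_j a_j\big\{L_j(\omega_j)+\lambda\|\omega_j-\theta\|\big\}.\tag{1}$$
Let $G=\sum_ja_jL_j$ be the pooled loss. We say that (1) *pools* if its minimizers are exactly the triples $(\theta,\theta,\theta)$ with $\theta\in\arg\min G$.

The shared vector $\hat\theta_T$ minimizes $\theta\mapsto\sum_ja_j\|\hat\omega_j-\theta\|$. Hence
$$\|\hat\theta_T-\omega_0\|\le\sum_ja_j\big(\|\hat\theta_T-\hat\omega_j\|+\|\hat\omega_j-\omega_0\|\big)\le2\sum_ja_j\|\hat\omega_j-\omega_0\|.\tag{2}$$
It therefore suffices to bound a weighted average of two errors. We do so by comparing the minimum of $\Phi$ with its value at $(\omega_0,\omega_0,\omega_0)$, where the penalty vanishes. This comparison works whether or not (1) pools.

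**Remark 1.** *If $m<n$, then $\hat\theta_T=\hat\omega_T$. Indeed,*
$$\sum_ja_j\|\hat\omega_j-\theta\|\ge a_{\rm past}\|\hat\omega_{\rm past}-\hat\omega_T\|+(a_T-a_{\rm past})\|\hat\omega_T-\theta\|,$$
*with equality at $\theta=\hat\omega_T$. Symmetrically, $\hat\theta_T=\hat\omega_{\rm past}$ if $m>n$.*

## 4 THEORETICAL GUARANTEE

We use the regularity conditions of [OCL], with one omission noted below.

**Assumption 2.** *Each $\ell_t(\cdot,z)$ is convex and twice differentiable, and $\rho I\preceq\nabla^2\mathcal L_t\preceq\tau I$ on $\mathcal B(\omega_t^*,R)$, where $0<c_1<\rho,\tau,R<c_2$.*

**Assumption 3.** *There are $0<\sigma<c_3$ and $0\le\zeta<c_3$ such that, for all $t$, all $\omega\in\mathcal B(\omega_t^*,R)$ and all unit vectors $\xi$,*
$$\|\nabla\ell_t(\omega_t^*,z_t)\|_{\psi_2}\le\sigma,\qquad\big\|\xi^\top\{\nabla^2\ell_t(\omega,z_t)-\mathbb E\nabla^2\ell_t(\omega,z_t)\}\xi\big\|_{\psi_1}\le\zeta.$$

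Unless stated otherwise, constants depend only on $c_1,c_2,c_3$. The manuscript [OCL] also assumes
$$\mathbb EH_t\le\zeta^3p^{c_4},\qquad n>C_1p\log n\log T,\qquad\alpha<C_2n/(p\log n),\tag{3}$$
where $H_t$ is the Lipschitz constant of $\nabla^2\ell_t(\cdot,z_t)$ on $\mathcal B(\omega_t^*,R)$. Its main theorem reads as follows.

**Claim** (Theorem 1 of [OCL]). *There are positive constants $C_0,\dots,C_6$ such that, under Assumptions 1–3, condition (3), and*
$$C_3\sigma\sqrt{\frac{q+\log T}{n}}+C_4\sigma\sqrt{\frac qM}+C_5\sigma\sqrt{\frac q{n(T-1)}}<\lambda<C_6\sigma,\tag{4}$$
*with probability at least $1-e^{-\alpha}$,*
$$\frac1T\sum_{t=1}^T\|\hat\theta_T-\omega_t^*\|\le C_0\big(r_M+\min\{\delta,\lambda\}\big),\qquad r_M:=\frac{\sigma\sqrt q}{n+M}\left\{\sqrt{n+\frac{M^2}{n(T-1)}}+\sqrt M\right\}.\tag{5}$$
*Moreover, $\hat\theta_T$ is the minimizer of the pooled loss when $\lambda$ is large enough.*

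Condition (4) forces $\sigma>0$, so assuming this loses nothing. Example 5.1 refutes the Claim. Our main result is the following.

**Theorem 1** (Overall performance). *Under Assumptions 1–3, there are constants $c>0$ and $C\ge3$ with the following property. Let $\lambda>0$ and $\min\{n,m\}\ge Cq$. With probability at least $1-e^{-\alpha}$, the following statements hold.*

*(a) If $\delta\le c$, then (1) has a minimizer, and every minimizer satisfies*
$$\max_{1\le t\le T}\|\hat\theta_T-\omega_t^*\|\le C(r+\delta).$$

*(b) If $\tilde\theta$ minimizes $G$ and $\lambda>\max_j\|\nabla L_j(\tilde\theta)\|$, then (1) pools. This implication is deterministic and holds for every $\delta$. If $\delta\le c$ and $\lambda\ge C(\bar r+\delta)$, such a $\tilde\theta$ exists.*

*(c) If $C\bar r\le\lambda\le c$, then, whatever the value of $\delta$, every minimizer satisfies*
$$\|\hat\omega_T-\omega_T^*\|\le C\big(r+\min\{\delta,\lambda\}\big).$$

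**Corollary 1.** *For every $\kappa\ge1$, the Claim holds on the range $\delta\le\kappa\lambda$, with $C_0$ and $C_6$ depending on $\kappa$. Neither (5) nor pooling requires condition (3).*

The proofs are in Appendix A.2. We note three consequences.

- *Task similarity.* Corollary 1 and Example 5.1 together show that $\delta\lesssim\lambda$ is, up to constants, exactly the range on which (5) holds for all admissible models.
- *Regularization tuning.* Part (a) holds for every $\lambda>0$. The tuning in (4) matters for pooling and for the current task, but the rate in (a) does not depend on it.
- *Memory buffer size.* Suppose $m<n$ and $C\bar r\le\lambda\le c$. Part (c), Remark 1 and the triangle inequality give, for every $\delta$,
$$\left|\frac1T\sum_{t}\|\hat\theta_T-\omega_t^*\|-\frac1T\sum_t\|\omega_T^*-\omega_t^*\|\right|\le C\big(r+\min\{\delta,\lambda\}\big).$$
For small buffers, the term missing from (5) is thus the average distance from the last task to all the tasks.

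## 5 COUNTEREXAMPLES

The two examples below explain the restrictions on $\delta$ in Corollary 1 and Theorem 1(a).

**Example 5.1** (**Drift larger than the penalty**). Let $x\sim\mathcal N(0,I_p)$ and $y=x^\top\omega_t^*+e$, where $e$ is an independent uniform sign. Use the loss $\frac12(y-x^\top\omega)^2$, and set $\omega_t^*=(-1)^t\delta v$ for a unit vector $v$. The gradient at $\omega_t^*$ is $-ex\sim\mathcal N(0,I_p)$, and the Hessian is $xx^\top$. Assumptions 1–3 therefore hold with $\rho=\tau=R=\sigma=1$ and $\zeta=3$, and $H_t=0$.

Consecutive parameters are $2\delta$ apart. Pairing them shows that every $\theta\in\mathbb R^p$ satisfies
$$\frac1T\sum_t\|\theta-\omega_t^*\|\ge\frac{2\delta\lfloor T/2\rfloor}{T}\ge\frac{2\delta}3.$$
Now fix any positive $C_0,\dots,C_6$ and put $C_*=\min\{C_3,C_4,C_5\}$. Conditions (3) and (4) can be met, for instance by fixing $p,T,\alpha>0$ and taking $n=M$ large. Under (4),
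$$r_M\le\sigma\sqrt q\,\big\{n^{-1/2}+(n(T-1))^{-1/2}+M^{-1/2}\big\}\le\lambda/C_*.$$
Hence (5) fails with probability one whenever $\delta>\frac32C_0(1+1/C_*)\lambda$. It would fail for any other estimator as well. Since (4) allows $\lambda\to0$ as $n=M\to\infty$, the failure occurs at arbitrarily small drift.

The faulty step in [OCL] is the large-$\delta$ case of its proof. An $O(\lambda)$ bound that compares a task's estimate with its own parameter is applied there to the shared estimate, and the conclusion is then stated for the average over all tasks.

**Example 5.2** (**Drift larger than the curvature radius**). Take $p=2$, $T=3$ and $M=2n$. Let $\omega_1^*=(0,3)$, $\omega_2^*=(0,-3)$ and $\omega_3^*=0$, so that $\delta=3$. Fix $D\ge1$ and $\Gamma>12(D+4)^2$. With $z$ uniform on the unit circle, define
$$\ell_t(\omega,z)=\tfrac12\|\omega-\omega_t^*-z\|^2+\Gamma\max\{h_t(\omega),0\}^3,$$
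where $h_1(x,y)=1-x/D-y$, $h_2(x,y)=1-x/D+y$ and $h_3=0$. The cubic term vanishes on $\mathcal B(\omega_t^*,1)$. The assumptions thus hold with $\rho=\tau=R=\sigma=1$ and $\zeta=H_t=0$, for every $D$.

When all three arguments equal $(D,0)$, we have $\Phi\le(D+4)^2/2$. If the first coordinate of $\omega_{\rm past}$ is at most $D/2$, then $\max\{h_1,h_2\}\ge1/2$ at $\omega_{\rm past}$, so $\Phi\ge\Gamma/24>(D+4)^2/2$. By Remark 1, $\hat\theta_T=\hat\omega_{\rm past}$ is therefore farther than $D/2$ from every $\omega_t^*$. Since $D$ is arbitrary, Theorem 1(a) needs an upper bound on $\delta$.

## REFERENCES

[OCL] *Online continual learning under real concept drift: A statistical perspective.* Manuscript.

P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: A large sample study. *Annals of Statistics*, 10, 1982.

V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

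Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023. arXiv:2202.05250.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 1991.

H. W. J. Reeve, T. I. Cannings, and R. J. Samworth. Adaptive transfer learning. arXiv:2106.04455, 2021.

R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

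Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications.* Cambridge University Press, 2012.

# A APPENDIX

We first record the scope of the results and then give the proofs.

## A.1 LIMITATION

Like the theorem of [OCL], our results concern exact minimizers of (1) with no outlier tasks. They do not cover the iterates of the online algorithm or a data-driven choice of $\lambda$. The constants have not been optimized.

## A.2 TECHNICAL PROOFS

We use Bernstein's inequality in the following form (Vershynin, 2012, Proposition 5.16). There is an absolute constant $c_B>0$ such that independent centered variables with $\|X_i\|_{\psi_1}\le b$ satisfy
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^NX_i\Big|>x\Big)\le2\exp\big(-c_BN\min\{x^2/b^2,\;x/b\}\big),\qquad x>0.$$

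**Lemma 1.** *Under Assumptions 2 and 3, every sufficiently large constant $K\ge1$ has the following property. Let $L=\frac1N\sum_{i=1}^N\ell_{k_i}(\cdot,z_i)$, with fixed task labels $k_i$ and independent $z_i\sim\mathcal D_{k_i}$. Let $w$ and $s$ be nonrandom, and suppose that*
$$N\ge K^2q,\qquad K\max\Big\{\max_i\|w-\omega_{k_i}^*\|,\ \sigma\sqrt{q/N}\Big\}\le s\le R/5.$$
*Then, with probability at least $1-e^{-\alpha}/4$,*
$$L(\omega)-L(w)\ge\rho s\,(\|\omega-w\|-s)\quad\text{for all }\omega\in\mathbb R^p,\tag{6}$$
$$\|\nabla L(\omega)\|\le6\tau s\quad\text{for all }\omega\in\mathcal B(w,2s).\tag{7}$$

*Proof of Lemma 1.* Put $F(u)=L(w+u)-L(w)$. On $\mathcal B(0,4s)$, let $f=\mathbb EF$ and $Z=F-f$. For $u$ in this ball, $w+u$ is within $5s\le R$ of every $\omega_{k_i}^*$. Hence $\rho I\preceq\nabla^2f\preceq\tau I$ there, and $\|\nabla f(0)\|\le\tau s/K$.

*Step 1: $Z$ is small at a fixed point.* For $\|v\|\le5s$, Taylor's formula gives
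$$\ell_k(\omega_k^*+v,z)-\ell_k(\omega_k^*,z)=\langle\nabla\ell_k(\omega_k^*,z),v\rangle+\int_0^1(1-x)\,v^\top\nabla^2\ell_k(\omega_k^*+xv,z)\,v\,dx.$$
By Assumption 3, this variable has $\psi_1$-norm at most $5\sigma s+\frac{25}2\zeta s^2$ after centering. Subtract the cases $v=w+u-\omega_k^*$ and $v=w-\omega_k^*$. This shows that $Z(u)$ is an average of $N$ independent centered variables with $\psi_1$-norm at most
$$10\sigma s+25\zeta s^2\le(10+25\zeta)\frac{s^2}{K\sqrt{q/N}}.$$
Since $K\sqrt{q/N}\le1$, Bernstein's inequality yields
$$\mathbb P\big(|Z(u)|>\rho s^2/12\big)\le2e^{-c'K^2q},$$
where $c'>0$ is a constant independent of $K$.

*Step 2: $Z$ is small at every point.* Let $A=\{u\in\mathcal B(0,4s):|Z(u)|>\rho s^2/12\}$ and $\eta=\sqrt{\rho/(8\tau)}<1/2$. By Fubini's theorem and Markov's inequality,
$$\mathbb P\Big(\mathrm{vol}\,A\ge\tfrac13\mathrm{vol}\,\mathcal B(0,\eta s)\Big)\le6(4/\eta)^pe^{-c'K^2q}\le e^{-\alpha}/4,$$
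provided $c'K^2\ge\log(96/\eta)$. We work on the complementary event.

Fix any $u\in\mathcal B(0,3s)$. Each of the conditions $u-h\in A$, $u+h\in A$ and $u+2h\in A$ holds on a set of $h$ of volume at most $\mathrm{vol}\,A$. So some $h\in\mathcal B(0,\eta s)$ satisfies none of them, and all three points lie in $\mathcal B(0,4s)\setminus A$.

Second differences with step $h$ are nonnegative for the convex function $F$, and at most $\tau\|h\|^2\le\rho s^2/8$ for $f$. Applying this at $u+h$ and at $u$ gives
$$2Z(u+h)-Z(u+2h)-\frac{\rho s^2}8\ \le\ Z(u)\ \le\ \frac{Z(u-h)+Z(u+h)}2+\frac{\rho s^2}{16}.$$
Thus $|Z(u)|\le3\rho s^2/8$. If $K\ge24\tau/\rho$, we also have $|\langle\nabla f(0),u\rangle|\le\rho s^2/8$. Expanding $f$ at $0$, we conclude that
$$\frac\rho2\|u\|^2-\frac\rho2s^2\le F(u)\le\frac\tau2\|u\|^2+\frac\rho2s^2\qquad\text{for all }\|u\|\le3s.\tag{8}$$

*Step 3: conclusion.* For $\|u\|\le3s$, (6) follows from (8), because $\|u\|^2-s^2\ge2s(\|u\|-s)$. For $\|u\|>3s$, convexity, $F(0)=0$ and (8) give
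$$F(u)\ge\frac{\|u\|}{3s}F\Big(\frac{3su}{\|u\|}\Big)\ge\frac43\rho s\|u\|,$$
which again implies (6). Finally, for $\|u\|\le2s$ and any unit vector $\xi$,
$$s\langle\nabla F(u),\xi\rangle\le F(u+s\xi)-F(u)\le\tfrac92\tau s^2+\rho s^2\le6\tau s^2.$$
This proves (7). $\square$

*Proof of Theorem 1.* Condition on the buffer indices, so that both $L_j$ have the form required by Lemma 1. Fix $K$ as in that lemma, large enough that $\Lambda:=6\tau K\ge1$. Put $c=\min\{R/(5K),\rho R/10\}$ and take $C>\Lambda$ sufficiently large. We apply the lemma at most three times, so the total failure probability is at most $\frac34e^{-\alpha}$.

*(a)* Let $s_j=K\max\{\delta,\sigma\sqrt{q/N_j}\}$ and $s_0=K\max\{\delta,r\}$. Since $a_j/N_j=1/(n+m)$,
$$s_0\le s_j\le R/5,\qquad a_js_j^2\le s_0^2.$$
Apply Lemma 1 to each $L_j$ with $w=\omega_0$ and $s=s_j$. Summing (6) with weights $a_j$ gives
$$\Phi(\omega_{\rm past},\omega_T,\theta)-\Phi(\omega_0,\omega_0,\omega_0)\ge\rho s_0\Big(\sum_ja_j\|\omega_j-\omega_0\|-2s_0\Big)+\lambda\sum_ja_j\|\omega_j-\theta\|.\tag{9}$$
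So $\Phi$ is coercive and has a minimizer. At any minimizer the left side is nonpositive, whence $\sum_ja_j\|\hat\omega_j-\omega_0\|\le2s_0$. By (2), for every $t$,
$$\|\hat\theta_T-\omega_t^*\|\le4s_0+\delta\le5K(r+\delta).$$

*(b)* Let $g_j=\nabla L_j(\tilde\theta)$, so that $\sum_ja_jg_j=0$. Convexity then gives $\sum_ja_jL_j(\omega_j)\ge G(\tilde\theta)+\sum_ja_j\langle g_j,\omega_j-\theta\rangle$ for every $\theta$. Therefore
$$\Phi(\omega_{\rm past},\omega_T,\theta)\ge\min G+\sum_ja_j(\lambda-\|g_j\|)\,\|\omega_j-\theta\|.$$
Since $\Phi(\theta,\theta,\theta)=G(\theta)$, it follows that (1) pools when $\lambda>\max_j\|g_j\|$.

If $\delta\le c$, restrict (9) to triples $(\theta,\theta,\theta)$. This shows that $G$ has a minimizer and that all its minimizers lie in $\mathcal B(\omega_0,2s_0)$. Then (7) gives $\|g_j\|\le6\tau s_j$, so (1) pools whenever
$$\lambda>\Lambda\max\{\delta,\bar r\}.\tag{10}$$

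*(c)* If $\lambda>\Lambda\delta$, then $\delta<\lambda\le c$ and (10) holds. Hence $\hat\omega_T=\hat\theta_T$, and (a) gives the bound.

Otherwise $\lambda\le\Lambda\min\{\delta,\lambda\}$. Apply Lemma 1 to $L_T$ with $w=\omega_T^*$ and $s=2\lambda/\rho\in[K\bar r,R/5]$. Let $d=\|\hat\omega_T-\omega_T^*\|$. Since $\hat\omega_T$ minimizes $L_T+\lambda\|\cdot-\hat\theta_T\|$,
$$2\lambda(d-s)\le L_T(\hat\omega_T)-L_T(\omega_T^*)\le\lambda d.$$
Thus $d\le2s\le(4\Lambda/\rho)\min\{\delta,\lambda\}$. $\square$

*Proof of Corollary 1.* Take $C_3=C_4=C_5=C$, $C_6=\min\{1,c/(\kappa c_3)\}$ and $C_0=\kappa C$. Condition (4) gives $C\bar r<\lambda<\sigma$, and hence $\min\{n,m\}\ge Cq$. From $\delta\le\kappa\lambda$ we get both $\delta\le c$ and $\delta\le\kappa\min\{\delta,\lambda\}$.

It remains to check that $r\le r_M$. If $m=M$, this follows from $\sqrt n+\sqrt M\ge\sqrt{n+M}$. If $m=n(T-1)$, it follows from the Cauchy–Schwarz inequality $(n+M)^2\le(n+m)(n+M^2/m)$. Now (5) follows from Theorem 1(a), and pooling from Theorem 1(b). $\square$

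**Remark 2** (Uniqueness). Theorem 1(b) identifies the two sets of minimizers. If the Claim is read as also asserting that $\arg\min G$ is a single point, this follows from (3) by the covering argument of Mei et al. (2018). Nothing above depends on this remark.

By Markov's inequality, outside an event of probability $e^{-\alpha}/8$, the Hessian $\nabla^2L_T$ is Lipschitz on $\mathcal B(\omega_T^*,R)$ with constant $\bar H=8e^\alpha(1+\zeta^3p^{c_4})$. Let $\omega$ range over a $\rho/(4\bar H)$-net of this ball, and let $\xi$ range over a $1/4$-net of the unit sphere. The nets can be chosen with $\exp\{O(p(1+\alpha+\log p))\}$ pairs, where the implied constant may depend on $c_4$.

For each pair, Bernstein's inequality gives $|\xi^\top(\nabla^2L_T-\nabla^2\mathcal L_T)(\omega)\xi|\le\rho/8$, except with probability $2e^{-c''n}$ for a constant $c''>0$. Under (3) with $C_1$ large and $C_2$ small, the union bound is at most $e^{-\alpha}/8$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So $\nabla^2L_T\succeq\frac34\rho I$ on the first net, and $\nabla^2L_T\succeq\frac12\rho I$ on the whole ball.

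Hence $G$ is strictly convex on that ball, which contains all its minimizers because $2s_0+\delta<R$. The two additional failure probabilities sum to the $e^{-\alpha}/4$ left unused in the proof of Theorem 1.
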